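\documentclass[aps,prx,onecolumn,amssymb]{revtex4-2}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{Information overshoot between Gaussian layers with one-way interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent When one layer of a linear stochastic network drives another, their mutual information vanishes if the source is much faster than the receiver, and reaches a plateau $I_\infty$ if it is much slower. We ask by how much this plateau can be exceeded at intermediate timescales. We consider two stable layers with one-way interactions, at least one of which obeys detailed balance in isolation. For interaction matrices of rank one, we find the exact answer for every number of nodes: a plateau of at most half a bit is never exceeded, while every higher plateau is exceeded by some network. For arbitrary rank, we prove a bound independent of the size of the layers, and show that the largest possible information is asymptotic to $e^{I_\infty}/2$ nats for large $I_\infty$. When both layers break detailed balance, the bounds hold with one explicit correction factor. Finally, we study two infinite square lattices joined by a single edge, at a distance $\delta\to0$ from instability. Their plateau grows as $\log\log(1/\delta)$, but their information at equal timescales grows as $\log(1/\delta)$. We obtain the prefactor in closed form, and it saturates the general bound in the limit of a weak edge.
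\end{abstract}

\maketitle

\section{Introduction}

\noindent Biochemical circuits, neural populations, and ecosystems contain processes that relax at very different rates. Whether an interaction between two such processes makes them statistically dependent is largely decided by which one is faster. Nicoletti and Busiello made this precise for multilayer networks with one timescale per layer, first for discrete dynamics \cite{NBprx} and then for Gaussian processes \cite{NB}. When the timescales are separated, feedback interactions, going from slow to fast layers, create mutual information. Direct interactions, going from fast to slow layers, create none on their own.

Less is known between these two limits. In the two-layer networks of Ref.~\cite{NB}, information rises from zero to a plateau as the source is slowed down. For two single-node layers, it also tends to be larger under timescale separation \cite{NBjstat}, and in simple sensors it increases with the response rate \cite{Brittain}. Related studies concern how stationary information varies along a reaction cascade \cite{Fan}, and how information rates between scalar processes scale with their timescales \cite{Raiola}. Sum rules constrain the Fisher memory of large linear networks \cite{Ganguli}, but they involve traces, whereas mutual information is a determinant. To our knowledge, it has not been asked how much information two networks with a given plateau can share at a finite ratio of timescales.

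In this work, we answer this question for one-way interactions. Suppose that at least one layer obeys detailed balance. If the interaction matrix has rank one, we compute the exact supremum of the information, and find that an overshoot is possible precisely when the plateau exceeds half a bit and each layer has at least two nodes. For any rank, we show that the supremum over all sizes is finite and grows exponentially with the plateau, and we determine its leading constant. We then show that the exponential gain occurs in square lattices at the edge of stability, without tuning individual weights.

Our proofs combine the covariance recursion of the Kalman filter \cite{Kalman} with a reduction to triangular form, in the spirit of the theory of Volterra operators \cite{GK}. The extremal networks mimic a random walk observed in noise, whose information is known to grow as the square root of the signal-to-noise ratio, as follows from Ref.~\cite{Duncan}. The closest extremal result is due to Aldana, Caillau, and Freitas \cite{ACF}, who maximized the Dirichlet determinant of a one-dimensional Schr\"odinger operator over potentials of given mass. Our large-size value for rank one, Eq.~\eqref{eq:limit}, is the counterpart of their formula for mixed boundary conditions. The main task here is to control networks that have no such one-dimensional structure.

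\section{Methods}

\subsection{Two-layer networks and the feedback plateau}

\noindent We use the model of Ref.~\cite{NB}, with a source layer of $M_1$ nodes acting on a receiver layer of $M_2$ nodes:
\begin{equation}\label{eq:model}
\begin{aligned}
\tau_1\dot x_1&=W_{11}x_1+\sqrt{2\tau_1D_1}\,\xi_1,\\
\tau_2\dot x_2&=W_{22}x_2+A_{21}x_1+\sqrt{2\tau_2D_2}\,\xi_2 .
\end{aligned}
\end{equation}
Here $W_{\mu\mu}=A_{\mu\mu}-\Id$, the real adjacency matrices $A_{\mu\mu}$ have zero diagonal, the $D_\mu$ are positive diagonal matrices, and the $\xi_\mu$ are independent white noises. The noise is normalized so as to give the Fokker-Planck equation of Ref.~\cite{NB}. Throughout, both layers are stable, i.e., the eigenvalues of $W_{\mu\mu}$ have negative real part. The covariance $S_\mu$ of an isolated layer then solves $W_{\mu\mu}S_\mu+S_\mu W_{\mu\mu}^T=-2D_\mu$.

We denote by $I_{12}$ the stationary mutual information between $x_1(t)$ and $x_2(t)$. Logarithms are natural, so half a bit is $\frac12\log2$. The plateau found in Ref.~\cite{NB} can be written as
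\begin{equation}\label{eq:plateau}
I_\infty=\lim_{\tau_1/\tau_2\to\infty}I_{12}=\frac12\log\det(\Id+XX^T),
\qquad X=-S_2^{-1/2}W_{22}^{-1}A_{21}S_1^{1/2}.
\end{equation}
The matrix $X$ is the static response of the receiver, measured in units of the fluctuations of the two layers. It has the same rank as $A_{21}$ and does not depend on the timescales. We speak of an overshoot when $I_{12}>I_\infty$.

\subsection{Mutual information at arbitrary timescales}

\noindent Let $y_\mu=S_\mu^{-1/2}x_\mu$ and $B_\mu=-S_\mu^{-1/2}W_{\mu\mu}S_\mu^{1/2}/\tau_\mu$. The drifts of $y_1$ and $y_2$ are $-B_1y_1$ and $-B_2(y_2-Xy_1)$, and their noise covariances are $B_\mu+B_\mu^T$. We have $\av{y_1y_1^T}=\Id$, and we write $\av{y_2y_1^T}=G$ and $\av{y_2y_2^T}=\Id+GG^T+E$. The stationary Lyapunov equation becomes
\begin{equation}\label{eq:GE}
B_2(X-G)=GB_1^T,\qquad B_2E+EB_2^T=G(B_1+B_1^T)G^T .
\end{equation}
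The right-hand side of the second equation is positive semidefinite, so $E\ge0$. Since $\Id+E$ is the covariance of $y_2$ given $y_1$,
\begin{equation}\label{eq:I}
I_{12}=\frac12\log\frac{\det(\Id+E+GG^T)}{\det(\Id+E)}\le\frac12\log\det(\Id+GG^T).
\end{equation}
As $\tau_1/\tau_2\to\infty$, we have $G\to X$ and $E\to0$, which gives Eq.~\eqref{eq:plateau}.

\subsection{Irreversibility of the layers}

\noindent The matrix $Q_\mu=-W_{\mu\mu}S_\mu-D_\mu$ is antisymmetric, and it vanishes exactly when the isolated layer obeys detailed balance \cite{Tomita}. We define angles $\phi_\mu\in[0,\pi/2)$ and a factor $\chi\in(0,1]$ by
\begin{equation}\label{eq:chi}
\tan\phi_\mu=\|D_\mu^{-1/2}Q_\mu D_\mu^{-1/2}\|,\qquad
\phi=\phi_1+\phi_2,\qquad
\chi=\begin{cases}1,&\phi\le\pi/2,\\ \sin\phi,&\phi>\pi/2,\end{cases}
\end{equation}
where $\|\cdot\|$ is the operator norm. In particular, \emph{$\chi=1$ whenever either layer obeys detailed balance}, whatever the other layer is. An undirected layer with unit diffusion is an example.

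Since $\tau_\mu B_\mu=S_\mu^{-1/2}(D_\mu+Q_\mu)S_\mu^{-1/2}$, for every complex vector $v\neq0$ the number $v^*B_\mu v$ is nonzero and has argument in $[-\phi_\mu,\phi_\mu]$. Now let $v$ be an eigenvector of $(X-G)G^T$ with eigenvalue $\nu$. Eq.~\eqref{eq:GE} gives $\nu\,v^*B_2v=(G^Tv)^*B_1^T(G^Tv)$. Hence
\begin{equation}\label{eq:sector}
|\arg\nu|\le\phi\quad\text{for every nonzero eigenvalue $\nu$ of }(X-G)G^T .
\end{equation}
Eqs.~\eqref{eq:I} and \eqref{eq:sector} are all that our upper bounds use from the dynamics.

\section{Results}

\subsection{Interleaved timescales}\label{sec:interleaved}

\noindent We first show how an overshoot arises. Let both layers obey detailed balance, so that in suitable orthonormal bases $B_1=\mathrm{diag}(a_j)$ and $B_2=\mathrm{diag}(b_i)$. Eq.~\eqref{eq:GE} gives
\begin{equation}\label{eq:modes}
G_{ij}=\frac{b_i}{a_j+b_i}X_{ij},\qquad
E_{ii'}=\frac{2}{b_i+b_{i'}}\sum_ja_jG_{ij}G_{i'j}.
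\end{equation}
Take interleaved rates $a_j=\Delta^{2j-1}$ and $b_i=\Delta^{2i}$, and let $\Delta\to\infty$ at fixed $X$. Then $G$ tends to the lower triangular part $X_\triangle$ of $X$, diagonal included. Moreover, $E\to0$, because $E\ge0$ and $E_{ii}=\sum_jX_{ij}^2a_jb_i/(a_j+b_i)^2\to0$. Thus
\begin{equation}\label{eq:triangular}
I_{12}\to\frac12\log\det(\Id+X_\triangle X_\triangle^T).
\end{equation}
The rules of Ref.~\cite{NB} act here on individual modes: feedback entries of $X$ are kept, and direct entries are erased. Appendix~\ref{app:one} shows that any such rates and any $X$ can be realized by Eq.~\eqref{eq:model}.

Erasing an entry can increase a determinant. With two nodes per layer and $X$ of rank one, we have $X_{11}X_{22}=X_{12}X_{21}$, so that
\begin{equation*}
e^{2I_{12}}-e^{2I_\infty}\to X_{12}^2\,(X_{21}^2-1).
\end{equation*}
On the plateau, both receiver modes measure the same combination of source modes. With interleaved rates, the slow receiver mode averages out the fast source mode, and the receiver measures two different combinations. This is an advantage when $|X_{21}|>1$.

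\subsection{The half-bit threshold}

\noindent Interactions of rank one include a single edge between the layers, as well as the all-to-all version $A_{21}^{ij}=1/M_1$ of the coupling in Ref.~\cite{NB}. Their plateau is $I_\infty=\frac12\log(1+r^2)$, with $r=\|X\|$. We define
\begin{equation}\label{eq:Phi}
\Phi_n(r)=\begin{cases}1+r^2,&r\le1,\\ q^{2n}+q^{2n-2},&r\ge1,\end{cases}
\qquad q=\frac{r+\sqrt{r^2+4n(n-1)}}{2n}.
\end{equation}

\begin{theorem}\label{th:one}
Let $A_{21}$ have rank one, and let $n=\min(M_1,M_2)$. For all $\tau_1,\tau_2>0$,
\begin{equation}\label{eq:one}
I_{12}\le\tfrac12\log\Phi_n(r/\chi).
\end{equation}
For every $M_1$, $M_2$, and $r>0$, the supremum of $I_{12}$ over timescales and over such networks with $\chi=1$ equals $\frac12\log\Phi_n(r)$. It is approached by undirected layers with unit diffusion. If the diffusion may depend on the node, it is also approached by layers in detailed balance with $A_{21}^{ij}=1/M_1$.
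\end{theorem}

The proof is given in Appendices~\ref{app:lemma} and \ref{app:one}, where we also show that $\Phi_n(r)>1+r^2$ if $r>1$ and $n\ge2$. For rank one and $\chi=1$, a plateau of at most half a bit is therefore never exceeded, however large the layers are. Any higher plateau is exceeded by some network with only two nodes per layer. Above the threshold, the supremum increases with $n$ to
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\tfrac12\log\Phi_n(r)=\tfrac12\left(\sqrt{e^{2I_\infty}-1}-1+\log2\right).
\end{equation}
For instance, two undirected layers with a plateau of $5$ bits can share more than $22$ bits at a finite ratio of timescales.

\subsection{Interactions of arbitrary rank}

\noindent When the rank is unrestricted, a fixed plateau can be spread over arbitrarily many channels. The information nevertheless remains bounded.

\begin{theorem}\label{th:all}
For any $A_{21}$, any $M_1,M_2$, and all $\tau_1,\tau_2>0$,
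\begin{equation}\label{eq:all}
I_{12}\le\frac{R-1}{2}+\frac14\log(2R-1),\qquad R=\det(\Id+XX^T/\chi^2)^{1/2}.
\end{equation}
If $\chi=1$, then $R=e^{I_\infty}$. The supremum $I_{\max}$ of $I_{12}$ over all timescales and all networks with $\chi=1$ and plateau $I_\infty$ satisfies
\begin{align}
&I_{\max}=\left(\tfrac12+o(1)\right)e^{I_\infty}&&\text{as }I_\infty\to\infty,\label{eq:large}\\
&\tfrac4{27}+o(1)\le (I_{\max}-I_\infty)/I_\infty^3\le\tfrac13+o(1)&&\text{as }I_\infty\to0.\label{eq:small}
\end{align}
\end{theorem}

We prove this in Appendix~\ref{app:all}. Additional channels remove the half-bit threshold, but the overshoot of a low plateau is only of third order. For a high plateau, a single channel is already optimal to leading order.

The factor $\chi$ in Eq.~\eqref{eq:all} cannot be improved. Fix two angles with $\phi>\pi/2$, and let $\mathcal R(\theta)$ be the planar rotation by $\theta$. Take $W_{\mu\mu}=-\mathcal R(\phi_\mu)/\cos\phi_\mu$ and $D_\mu=\Id$, so that $S_\mu=\Id$ and layer $\mu$ has angle $\phi_\mu$. Choose $X=t\Id$, and timescales such that $\|B_1\|/\|B_2\|=|\cos\phi|$. Eq.~\eqref{eq:GE} gives $G=t[\Id+|\cos\phi|\,\mathcal R(-\phi)]^{-1}$, so $GG^T=(t/\chi)^2\Id$, and
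\begin{equation*}
I_{12}=\log\left(1+\frac{t^2}{\chi^2+t^2|\cos\phi|\cos\phi_1/\cos\phi_2}\right),\qquad I_\infty=\log(1+t^2).
\end{equation*}
As $t\to0$, both sides of Eq.~\eqref{eq:all} are asymptotic to $t^2/\chi^2$. At fixed $t$, letting $\phi_1\to\pi/2$ and then $\phi_2\to\pi/2$ sends $I_{12}$ to infinity. Thus two irreversible layers can resonate, and the plateau alone does not bound their information.

If the receiver obeys detailed balance, the source need not be Gaussian or Markovian.

\begin{corollary}\label{cor}
Let $\phi_2=0$, and replace $A_{21}x_1(t)$ by any centered, stationary, mean-square continuous input $h(t)$ independent of $\xi_2$. Let $\Gamma$ be the covariance of $S_2^{-1/2}W_{22}^{-1}h(t)$. The information between $x_2(t)$ and the entire trajectory of $h$ is at most the right-hand side of Eq.~\eqref{eq:all} with $R^2=\det(\Id+\Gamma)$. If $\Gamma$ has rank one, it is at most $\frac12\log\Phi_{M_2}(\|\Gamma\|^{1/2})$.
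\end{corollary}

This applies in networks with any number of layers. Let layer $\mu$ obey detailed balance and lie on no directed cycle of layers, and let $h$ be its total input. By data processing, the corollary bounds $I_{\mu\nu}$ for every other layer $\nu$ that is not downstream of $\mu$.

\subsection{Overshoot at the edge of stability}

\noindent The networks of Sec.~\ref{sec:interleaved} spread their response over many decades of rates. A two-dimensional lattice near instability does the same. Let each layer be an $L\times L$ periodic square lattice with nearest-neighbor weights $(1-\delta)/4$ and unit diffusion, so that $\delta$ is the distance from instability. We join the layers by a single directed edge of weight $g>0$, and take $L\to\infty$ first.

\begin{theorem}\label{th:lattice}
Fix $g>0$ and $\kappa\in(-1,1)$. Let $\tau_1/\tau_2=\delta^{-\kappa}$ and $T=\log(1/\delta)$. As $\delta\to0$,
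\begin{equation}\label{eq:lattice}
I_\infty=\log(gT/\pi)+o(1),\qquad I_{12}=(1-|\kappa|)\,c(g)\,T+o(T),
\end{equation}
where, with $\gamma=(g^2+\sqrt{g^4+4})/2$,
\begin{equation}\label{eq:c}
c(g)=\frac{\pi^2-\arccos^2(-1/\gamma)+\arccosh^2\gamma-\arccosh^2(1+g^2)}{4\pi^2}.
\end{equation}
The function $c$ is increasing, with $c(g)\sim g/2\pi$ as $g\to0$ and $c(g)\to3/16$ as $g\to\infty$.
\end{theorem}

The derivation is in Appendix~\ref{app:lattice}. To leading order, the information is a tent-shaped function of $\log(\tau_1/\tau_2)$, peaked at equal timescales. It exceeds the plateau even for $-1<\kappa<0$, where $\tau_1/\tau_2\to0$ and the interaction would be classified as direct. At $\kappa=0$, the ratio $2I_{12}/e^{I_\infty}$ tends to $2\pi c(g)/g$, which in turn tends to one as $g\to0$. Weakly linked lattices therefore approach the maximum in Eq.~\eqref{eq:large}. Since the growth is logarithmic, these asymptotics require very small $\delta$.

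\section{Discussions}

\noindent We have determined how far the feedback plateau constrains the information between two Gaussian layers with one-way interactions. When either layer obeys detailed balance, a low plateau is nearly an upper bound, and for rank one it is an exact upper bound up to half a bit. A high plateau can be exceeded exponentially, because a receiver whose rates overlap with those of the source can resolve many source modes through one channel. Near instability, this can change the law by which information diverges, so the order of the limits of criticality and timescale separation matters.

Several questions remain open. For unrestricted rank, we have located $I_{\max}$ only asymptotically. Our bounds concern the largest overshoot at a given plateau, and do not decide whether $I_{12}$ is monotone in $\tau_1/\tau_2$ for a particular network. Finally, interactions in both directions change Eq.~\eqref{eq:GE} and make stability depend on the timescales, so they require a different argument.

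\appendix

\section{Reduction to a sequence of measurements}\label{app:lemma}

\noindent All upper bounds rest on the following lemma, which finds a triangular structure without any separation of rates.

\begin{lemma}\label{lem}
Let $w,z$ be centered random vectors in $\mathbb R^M$ with finite variances. Suppose that the nonzero eigenvalues of $Y=\av{(w-z)z^T}$ satisfy $|\arg\nu|\le\phi<\pi$, and define $\chi$ from $\phi$ as in Eq.~\eqref{eq:chi}. Let $Z=\av{zz^T}$ have rank $n\ge1$, and let $\Gamma=\av{ww^T}/\chi^2$ have rank $m$. Then there are numbers $p_i>0$ and vectors $k_i,u_i\in\mathbb C^m$ for $1\le i\le n$, and Hermitian matrices $P_i>0$ and $U_i\ge0$ for $0\le i\le n$, such that
\begin{gather}
\det(\Id+Z)=\prod_{i=1}^n(1+p_i),\qquad \det(\Id+P_0U_0)\le\det(\Id+\Gamma),\label{eq:L1}\\
P_i=P_{i-1}-\frac{k_ik_i^*}{1+p_i},\qquad U_i=U_{i-1}-u_iu_i^*,\label{eq:L2}\\
k_ik_i^*\le p_iP_{i-1},\qquad |u_i^*k_i|\ge p_i.\label{eq:L3}
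\end{gather}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection on the range of $Z$. Since $Y\Pi=Y$, the matrices $\Pi Y\Pi$ and $Y$ have the same nonzero eigenvalues. By Schur's theorem \cite{HJ}, the complexified range of $Z$ has an orthonormal basis $e_1,\dots,e_n$ in which $\Pi Y\Pi$ is upper triangular. Call its diagonal entries $\nu_i$. With $w_i=e_i^*w$ and $z_i=e_i^*z$, this means
\begin{equation}\label{eq:orth}
\av{(w_i-z_i)\bar z_j}=0\quad(j<i),\qquad \av{(w_i-z_i)\bar z_i}=\nu_i .
\end{equation}
Write $w=\chi V\zeta$, where $\zeta\in\mathbb R^m$ has unit covariance and $VV^T=\Gamma$. Set $u_i=V^Te_i$ and $U_i=\sum_{j>i}u_ju_j^*$. Then $w_i=\chi u_i^*\zeta$ and $U_0\le V^TV$.

Introduce the observations $o_i=z_i+\eta_i$, where the $\eta_i$ are standard Gaussian variables, independent of each other and of $(w,z)$. Let $P_i$ be the covariance of $\zeta$ after subtracting its orthogonal projection on the complex linear span of $o_1,\dots,o_i$. Then $P_0=\Id$, which gives the inequality in Eq.~\eqref{eq:L1}.

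At step $i$, let a tilde denote the residual after projecting on $o_1,\dots,o_{i-1}$, and set
\begin{equation*}
p_i=\av{|\tilde z_i|^2},\qquad k_i=\av{\tilde\zeta\,\tilde z_i^{\,*}} .
\end{equation*}
The $z_j$ are linearly independent, so $p_i>0$. The innovation $\tilde o_i=\tilde z_i+\eta_i$ has variance $1+p_i$ and covariance $k_i$ with $\tilde\zeta$. This gives Eq.~\eqref{eq:L2}. It also gives the product in Eq.~\eqref{eq:L1}, because the covariance determinant of the $o_i$ is the product of their innovation variances. The first inequality in Eq.~\eqref{eq:L3} is Cauchy--Schwarz, and it implies $P_i\ge P_{i-1}/(1+p_i)>0$.

By Eq.~\eqref{eq:orth}, $w_i-z_i$ is orthogonal to $o_1,\dots,o_{i-1}$. Hence $\tilde w_i=\tilde z_i+(w_i-z_i)$, and
\begin{equation*}
\chi\,u_i^*k_i=\av{\tilde w_i\tilde z_i^{\,*}}=p_i+\nu_i .
\end{equation*}
The distance from $-p_i$ to the closed sector $|\arg\nu|\le\phi$ is $\chi p_i$, so $|u_i^*k_i|\ge p_i$.
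\end{proof}

For Theorems~\ref{th:one} and \ref{th:all}, we take $w=Xy_1$ and $z=Gy_1$. The hypothesis of the lemma is Eq.~\eqref{eq:sector}, the rank of $Z=GG^T$ is at most $\min(M_1,M_2)$, and $2I_{12}\le\log\det(\Id+Z)$ by Eq.~\eqref{eq:I}. The case $Z=0$ is trivial.

For Corollary~\ref{cor}, we take $w=-S_2^{-1/2}W_{22}^{-1}h$, and let $z$ be the stationary solution of $\dot z=B_2(w-z)$. Then $y_2-z$ is a standard Gaussian vector independent of $h$. Since Gaussians maximize entropy at given covariance, the information is at most $\frac12\log\det(\Id+Z)$. Stationarity of $\av{zz^T}$ says that $B_2Y$ is antisymmetric. As $B_2$ is symmetric and positive, $Y$ is similar to the antisymmetric matrix $B_2^{-1/2}(B_2Y)B_2^{-1/2}$. Its eigenvalues are imaginary, and the lemma applies with $\phi=\pi/2$ and $\chi=1$.

In both cases, it remains to bound $\prod_i(1+p_i)$, which we do in the next two appendices.

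\section{Exact maximum for interactions of rank one}\label{app:one}

\noindent \emph{A variational formula.} For $r\ge1$, we claim that
\begin{equation}\label{eq:var}
\Phi_n(r)=\max\Big\{(1+\rho^2)\prod_{i=1}^{n-1}q_i^2\;:\;\rho\ge1,\ q_i\ge1,\ \rho+\sum_{i=1}^{n-1}(q_i-q_i^{-1})\le r\Big\}.
\end{equation}
Indeed, $\log(1+\rho^2)$ is strictly concave for $\rho\ge1$, with slope $2\rho/(1+\rho^2)$. Likewise, $2\log q_i$ is a strictly concave function of $q_i-q_i^{-1}\ge0$, with slope $2q_i/(1+q_i^2)$. All slopes agree, and the constraint is saturated, when $\rho=q_i=q$ and
\begin{equation}\label{eq:q}
nq-(n-1)/q=r.
\end{equation}
This point is therefore the unique maximizer, and it gives Eq.~\eqref{eq:Phi}. It follows that $\Phi_n(r)$ is nondecreasing in $n$ and $r$. For $r>1$ and $n\ge2$, the point $\rho=r$, $q_i=1$ is feasible but not optimal, so $\Phi_n(r)>1+r^2$. As $n\to\infty$, Eq.~\eqref{eq:q} gives $q\to1$ and $2(n-1)\log q\to r-1$, which proves Eq.~\eqref{eq:limit}.

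\emph{Upper bound.} We apply Lemma~\ref{lem} with $m=1$. By monotonicity of $\Phi_n$ in $n$, we may let $n$ denote the rank of $Z$. Set $r_i=\sqrt{P_iU_i}$ and $q_i=\sqrt{1+p_i}>1$. The $r_i$ decrease, and $r_0\le\|\Gamma\|^{1/2}=r/\chi$, so it suffices to prove $\prod_iq_i^2\le\Phi_n(r_0)$. We use three inequalities:
\begin{align}
r_{i-1}&\ge r_i+q_i-q_i^{-1},\label{eq:a}\\
1+r_{i-1}^2&\ge q_i^2,\label{eq:b}\\
1+r_{i-1}^2&\ge q_i^2(1+r_i^2)\qquad\text{if }q_i\ge r_{i-1}.\label{eq:cc}
\end{align}
The first follows from Eqs.~\eqref{eq:L2}, \eqref{eq:L3} and Cauchy--Schwarz, which give $r_{i-1}\ge r_i+|k_i||u_i|/q_i\ge r_i+p_i/q_i$. For the other two, put $s=|k_i|^2/P_{i-1}$. By Eq.~\eqref{eq:L3}, $0<s\le p_i$ and $P_{i-1}|u_i|^2\ge p_i^2/s$. Thus
\begin{equation*}
0\le r_i^2\le\left(1-\frac{s}{q_i^2}\right)\left(r_{i-1}^2-\frac{p_i^2}{s}\right).
\end{equation*}
The first factor is positive, so $r_{i-1}^2\ge p_i^2/s\ge p_i$, which is Eq.~\eqref{eq:b}. The derivative of the right-hand side in $s$ is $p_i^2/s^2-r_{i-1}^2/q_i^2$. If $q_i\ge r_{i-1}$, it is nonnegative on $(0,p_i]$, and setting $s=p_i$ gives Eq.~\eqref{eq:cc}.

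If $r_0\le1$, Eq.~\eqref{eq:cc} holds at every step, and multiplying gives $\prod_iq_i^2\le1+r_0^2$. Otherwise, let $j\le n$ be the last index with $r_{j-1}>1$, and put $\rho=r_{j-1}$. Eqs.~\eqref{eq:a} and \eqref{eq:cc} give
\begin{equation*}
\rho+\sum_{i<j}(q_i-q_i^{-1})\le r_0,\qquad \prod_{i>j}q_i^2\le1+r_j^2 .
\end{equation*}
If $j=n$ or $q_j\ge\rho$, then $\prod_{i\ge j}q_i^2\le1+\rho^2$ by Eq.~\eqref{eq:b} or Eq.~\eqref{eq:cc}, respectively. Eq.~\eqref{eq:var}, with the unused variables set to one, then proves the bound. In the remaining case, $j<n$ and $1<q_j<\rho$. Eq.~\eqref{eq:a} yields
\begin{equation*}
\prod_{i\ge j}q_i^2\le q_j^2\left[1+(\rho-q_j+q_j^{-1})^2\right]=1+\rho^2+(q_j^2-1)(\rho-q_j)^2 .
\end{equation*}
Over $q_j\in[1,\rho]$, this expression is largest at the point $\hat q$ defined by $\hat q+(\hat q-\hat q^{-1})=\rho$, where it equals $\hat q^2(1+\hat q^2)$. Using $\hat q$ in place of both $\rho$ and $q_j$ gives a feasible point of Eq.~\eqref{eq:var} with $r=r_0$, since $j\le n-1$. This proves Eq.~\eqref{eq:one}.

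\emph{Sharpness.} For $r\le1$, it suffices to let $\tau_1/\tau_2\to\infty$. For $r>1$, take $q$ from Eq.~\eqref{eq:q} and $X_{ij}=\alpha_i\beta_j$, with
\begin{equation*}
\beta_1^2=\alpha_n^2=q,\qquad \beta_2^2=\dots=\beta_n^2=\alpha_1^2=\dots=\alpha_{n-1}^2=q-q^{-1},
\end{equation*}
and all other entries zero. Then $\|X\|=r$. The determinant in Eq.~\eqref{eq:triangular} is the covariance determinant of the observations $\alpha_i\zeta_i+\eta_i$, where $\zeta_i$ is a Gaussian random walk with increments of variance $\beta_i^2$, and the $\eta_i$ are independent standard Gaussians. Before the first observation, the walk has variance $q$. If its conditional variance is $q$ before observation $i<n$, the innovation variance is $1+q(q-q^{-1})=q^2$. The observation lowers the conditional variance to $q^{-1}$, and the next increment restores it to $q$. The last innovation variance is $1+q^2$. The determinant is therefore $q^{2n-2}(1+q^2)=\Phi_n(r)$.

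\emph{Realization as a network.} Given positive diagonal matrices $B_\mu$ and any $X$, set $\tau_\mu=M_\mu/\mathrm{Tr}\,B_\mu$. A real symmetric matrix is orthogonally similar to one with constant diagonal \cite{HJ}. Hence there are orthogonal matrices $O_\mu$ such that $K_\mu=\tau_\mu O_\mu B_\mu O_\mu^T$ has unit diagonal. The choice
\begin{equation*}
W_{\mu\mu}=-K_\mu,\qquad D_\mu=\Id,\qquad A_{21}=K_2^{1/2}O_2XO_1^TK_1^{1/2}
\end{equation*}
defines undirected layers with the prescribed $B_\mu$ and $X$, up to rotations.

If $A_{21}=uv^T$ has rank one, an arbitrarily small perturbation at fixed $r$ makes all entries of $u$ and $v$ nonzero. Rescaling the nodes as $x_1^j\to M_1v_jx_1^j$ and $x_2^i\to x_2^i/u_i$ then gives $A_{21}^{ij}=1/M_1$. This rescaling preserves $I_{12}$, $I_\infty$, detailed balance, and the form of Eq.~\eqref{eq:model}. The proof of Theorem~\ref{th:one} is complete.

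\section{Bound for interactions of arbitrary rank}\label{app:all}

\noindent We interpolate step $i$ of Lemma~\ref{lem}. For $t\in[0,1]$, let
\begin{equation*}
P=P_{i-1}-\frac{t\,k_ik_i^*}{1+tp_i},\quad U=U_{i-1}-t\,u_iu_i^*,\quad
k=\frac{k_i}{1+tp_i},\quad p=\frac{p_i}{1+tp_i},\quad u=u_i .
\end{equation*}
Then $P>0$, $U\ge0$, $\dot P=-kk^*$, $\dot U=-uu^*$, and $\int_0^1p\,dt=\log(1+p_i)$. Eq.~\eqref{eq:L3} implies that $kk^*\le pP$ and $|u^*k|\ge p$ for all $t$. Define $R(t)=\det(\Id+PU)^{1/2}\ge1$.

These relations, and $R(t)$, are invariant under $P\to CPC^*$, $k\to Ck$, $U\to(C^*)^{-1}UC^{-1}$, $u\to(C^*)^{-1}u$, for any constant invertible $C$. At a given $t$, we may therefore assume that $P=\Id$ and that $U$ is diagonal. Put $d_j=1/(1+U_{jj})$, so that $R^{-2}\le d_j\le1$. Denoting vector components by superscripts, we have
\begin{equation*}
-\frac{2\dot R}{R}=\sum_j\left[(1-d_j)|k^j|^2+d_j|u^j|^2\right],\qquad \sum_j|k^j|^2\le p .
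\end{equation*}
Now $(1-d_j+R^{-2})\,d_j-R^{-2}=(1-d_j)(d_j-R^{-2})\ge0$. The arithmetic-geometric mean inequality thus gives
\begin{equation*}
(1-d_j+R^{-2})|k^j|^2+d_j|u^j|^2\ge\frac2R\,|k^j||u^j| .
\end{equation*}
Summing over $j$, we find $-2\dot R/R\ge(2/R-1/R^2)\,p$, that is,
\begin{equation*}
p\le-\frac{2R}{2R-1}\dot R=-\frac{d}{dt}\Psi(R),\qquad \Psi(R)=R-1+\tfrac12\log(2R-1).
\end{equation*}
We integrate over $t$ and sum over the steps. The function $\Psi$ is nonnegative and increasing on $[1,\infty)$, so Eq.~\eqref{eq:L1} gives
\begin{equation*}
\log\det(\Id+Z)\le\Psi\big(\det(\Id+\Gamma)^{1/2}\big).
\end{equation*}
This proves Eq.~\eqref{eq:all}, and completes the proof of Corollary~\ref{cor}.

Eq.~\eqref{eq:large} follows from Eqs.~\eqref{eq:all} and \eqref{eq:limit}. For $R=e^{I_\infty}$, the derivative of $\Psi(R)/2$ with respect to $I_\infty$ is $1+(R-1)^2/(2R-1)$, which gives the upper bound in Eq.~\eqref{eq:small}. For the lower bound, use Eq.~\eqref{eq:triangular} with
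\begin{equation*}
X=\begin{pmatrix}t&t^3\\ t&t\end{pmatrix},\qquad
\det(\Id+X_\triangle X_\triangle^T)=1+3t^2+t^4=\det(\Id+XX^T)+t^6-t^8 .
\end{equation*}
As $t\to0$, we have $I_\infty\sim3t^2/2$, and the limiting overshoot is asymptotic to $t^6/2\sim4I_\infty^3/27$.

\section{Explicit solution for two square lattices}\label{app:lattice}

\noindent We express $I_{12}$ through convolution operators in the logarithm of the relaxation rate. Their determinants obey a limit theorem of Szeg\H{o}--Kac type \cite{Kac}. We prove it directly, because one of the kernels does not decay.

\emph{Integral operators.} Set $\tau_2=1$. Let $\lambda_j$ be the eigenvalues of $-W_{\mu\mu}$, and let $\sqrt{\lambda_j}\,v_j\ge0$ be the components of its real orthonormal eigenvectors at the linked node. Then $X_{ij}=gv_iv_j$, $b_i=\lambda_i$, and $a_j=\delta^\kappa\lambda_j$. Let $m_2$ be the measure with masses $v_i^2$ at the points $\log b_i$, and let $m_1$ be its translate by $-\kappa T$. Define
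\begin{equation*}
f(t)=\frac1{1+e^{-t}},\qquad \psi(t)=\Big(y\mapsto\sqrt2\,f(t)\,e^{-ye^t}\Big)\in L^2(0,\infty).
\end{equation*}
The inner product of $\psi(t)$ and $\psi(t')$ is $2f(t)f(t')/(e^t+e^{t'})$. For a function $F$ with values in $\mathbb R\oplus L^2(0,\infty)$, let $H_F$ be the operator
\begin{equation*}
(H_F\varphi)(s)=g\int F(t-s)\varphi(t)\,dm_2(t)
\end{equation*}
from $L^2(m_2)$ to vector-valued $L^2(m_1)$. Write $\Lambda(H)=\sum_j\log(1+\sigma_j(H)^2)$, where the $\sigma_j$ are the singular values in decreasing order. Eqs.~\eqref{eq:I} and \eqref{eq:modes} give
\begin{equation}\label{eq:diff}
2I_{12}=\Lambda(H_{(f,\psi)})-\Lambda(H_{(0,\psi)}).
\end{equation}

As $L\to\infty$ at fixed $\delta$, the measures converge weakly on a fixed compact interval. The kernels are continuous, so the Fredholm series of $\det(\Id+H_F^*H_F)$ converges term by term. Its $k$-th term is at most $(\mathrm{Tr}\,H_F^*H_F)^k/k!$, and the traces are bounded. Hence Eq.~\eqref{eq:diff} holds in the limit.

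The limiting measure $m_2$ is supported in $[-T,\log2]$ and has density $(1-\delta)^{-1}\varrho\big((e^t-\delta)/(1-\delta)\big)$. Here $\varrho$ is the probability density of $1-(\cos\theta_1+\cos\theta_2)/2$ for independent uniform angles. This expression is asymptotic to $|\theta|^2/4$ near its only zero, so $\varrho(0^+)=1/\pi$. Fix $\varepsilon\in(0,1)$. There is a constant $C$ such that, for small $\delta$, the density of $m_2$ lies between $(1\pm\varepsilon)/\pi$ on $[-T,-C]$. The remaining mass is at most $e^C$, since $\int e^t\,dm_2=1$. Thus $r=g\,m_2(\mathbb R)\sim gT/\pi$, which gives the formula for $I_\infty$. Also, both measures have uniformly bounded mass on intervals of unit length. The constants below may depend on $g$, $\kappa$, and $\varepsilon$.

\emph{Negligible perturbations.} The function $\sqrt{\log(1+\sigma^2)}$ is $1$-Lipschitz. Mirsky's inequality, $\sum_j|\sigma_j(H)-\sigma_j(H')|^2\le\|H-H'\|_{\rm HS}^2$ \cite{HJ}, therefore implies
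\begin{equation*}
\big|\sqrt{\Lambda(H)}-\sqrt{\Lambda(H')}\big|\le\|H-H'\|_{\rm HS},
\end{equation*}
where HS denotes the Hilbert--Schmidt norm. If instead $H-H'$ has rank $k$, then $\sigma_{j+k}(H)\le\sigma_j(H')$, so that $\Lambda(H)\le\Lambda(H')+k\log(1+\|H\|^2)$, and symmetrically. All our operators have norm $O(T)$. We call a perturbation negligible if it is the sum of one of bounded rank and one of bounded HS norm. It changes a value $\Lambda=O(T)$ by $O(\sqrt T)$.

\emph{Restriction to the common rates.} Both kernels in Eq.~\eqref{eq:diff} have the form
\begin{equation*}
F(t)=F_\infty\mathbf 1_{t>0}+F_0(t),\qquad \|F_0(t)\|^2\le2e^{-|t|},
\end{equation*}
with $F_\infty=(1,0)$ or $(0,0)$. Let $J$ be the intersection of $[-T,-C]$ with its translate by $-\kappa T$. It has length $\ell=(1-|\kappa|)T-C$. Splitting the real line into $J$ and two half-lines divides $H_F$ into nine blocks, and all but the $J\times J$ block are negligible. Indeed, if $t$ and $s$ lie in different pieces, then $\mathbf 1_{t>s}$ is constant and $F_0$ has bounded HS norm. On the left half-line, one of the two measures vanishes. On the right half-line, one of them is supported within a distance $C+\log2$ of the endpoint. The corresponding diagonal block then differs from the constant $0$ or $F_\infty$ by a bounded kernel that decays exponentially in the other variable.

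On $J$, the densities of both measures lie between $(1\pm\varepsilon)/\pi$. The singular values of the $J\times J$ block are thus within factors $1\pm\varepsilon$ of those of the kernel $(g/\pi)F(t-s)$ with Lebesgue measure on $J$.

\emph{Diagonalization.} We replace $F$ by the antiperiodic function
\begin{equation*}
F^{\rm ap}(t)=\tfrac12F_\infty\,\mathrm{sgn}\sin(\pi t/\ell)+\sum_{j\in\mathbb Z}(-1)^jF_0(t+j\ell).
\end{equation*}
For $0<|t|<\ell$, the difference $F-F^{\rm ap}$ is $\frac12F_\infty+O(e^{-(\ell-|t|)/2})$, which is negligible on $J\times J$. The Fourier modes with $\omega\in(2\mathbb Z+1)\pi/\ell$ form an orthogonal basis of $L^2(J)$, and the new operator maps them to orthogonal functions. Its singular values are $(g/\pi)\|\widehat F(\omega)\|$, where
\begin{equation*}
\widehat F(\omega)=\frac{F_\infty}{i\omega}+\int_{\mathbb R}F_0(t)e^{-i\omega t}dt .
\end{equation*}
The Fourier transform of $f'$ is $\pi\omega/\sinh\pi\omega$. The autocorrelation of $\psi$ is
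\begin{equation*}
\int_{\mathbb R}\big(\psi(s+t),\psi(s)\big)\,ds=\frac{2e^t}{1+e^t}\int_0^\infty\frac{dy}{(1+y)(1+e^ty)}=\frac{t}{\sinh t},
\end{equation*}
whose Fourier transform is $\pi^2/(1+\cosh\pi\omega)$. The squared singular values for the two kernels are therefore
\begin{equation*}
\frac{g^2}{\sinh^2\pi\omega}+\frac{g^2}{1+\cosh\pi\omega}
\qquad\text{and}\qquad
\frac{g^2}{1+\cosh\pi\omega}.
\end{equation*}
In both cases, $\log(1+\sigma^2)$ is integrable and decreasing in $|\omega|$. Hence $\Lambda/\ell$ converges to $(2\pi)^{-1}\int\log(1+\sigma^2)\,d\omega$. In particular $\Lambda=O(T)$, as required above. The same holds with $g$ replaced by $(1\pm\varepsilon)g$, and the integrals are continuous in $g$. Letting $\delta\to0$ and then $\varepsilon\to0$ in Eq.~\eqref{eq:diff} proves Eq.~\eqref{eq:lattice}, with
\begin{equation*}
c(g)=\frac1{4\pi^2}\int_{\mathbb R}\log\left[1+\frac{g^2}{(\cosh x-1)(\cosh x+1+g^2)}\right]dx .
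\end{equation*}
This is increasing in $g$. Over the common denominator, the bracket has numerator $(\cosh x+\gamma)(\cosh x-1/\gamma)$. Eq.~\eqref{eq:c} then follows from
\begin{equation*}
\int_{\mathbb R}\log\frac{\cosh x+y}{\cosh x+1}\,dx=\begin{cases}-\arccos^2y,&|y|\le1,\\ \arccosh^2y,&y\ge1,\end{cases}
\end{equation*}
which is verified by differentiating in $y$. Finally, the numerator of Eq.~\eqref{eq:c} is $2\pi g+O(g^2)$ as $g\to0$, and tends to $3\pi^2/4$ as $g\to\infty$. This completes the proof of Theorem~\ref{th:lattice}.

\end{document}
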